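# STOCHASTIC GRADIENT PROJECTION ON RELAXED NONCONVEX SETS

Claude

*Autonomous unpublished manuscript*

## Abstract

Ermoliev and Norkin enlarge a feasible set $K$ to its $\epsilon$-neighbourhood $K_\epsilon$ in order to preserve the minima of a discontinuous objective. We show that this relaxation also repairs the stochastic gradient projection method. Let $K$ be any compact set, let the objective have a locally Lipschitz gradient, and let the gradient estimates be unbiased with bounded second moments. Take steps with $\sum\rho_k=\infty$, $\sum\rho_k^2<\infty$, and project on $K_{\epsilon_k}$, where $\epsilon_k\downarrow0$. If $\sum\rho_k^2/(\rho_k+\epsilon_k)<\infty$, then almost surely every cluster point is stationary with respect to the limiting normal cone of $K$. For nonincreasing steps this condition is also necessary, if the guarantee is to cover all such problems and all history-dependent estimates. For semialgebraic problems $\rho_k/\epsilon_k\to0$ is enough, while with $\epsilon_k=O(\rho_k)$ the method can converge to a nonstationary point. A time-averaged result is obtained for bounded discontinuous objectives.

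**Key words:** Stochastic Gradient Projection, Nonconvex Constraints, Constraint Relaxation, Limiting Normal Cone, Mollifier Subgradients.

## 1 Introduction

This paper deals with the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in K\subset R^n, \tag{1}$$

where $K$ is an arbitrary nonempty compact set, $\nabla f$ is locally Lipschitz, and only random estimates of $\nabla f$ are available.

Ermoliev and Norkin [8] arrive at such a problem by averaging a discontinuous function. Averaging can hide a minimum on the boundary of $K$, so they replace $K$ by $K_\epsilon=K+\epsilon\mathbf B$, where $\mathbf B$ is the closed unit ball. They propose to project stochastic gradient steps on $K_\epsilon$ and state, with a reference to Dorofeev [7] and without proof, that the iterates approach the stationary set.

For nonconvex sets this statement is delicate. Their stationarity uses the limiting normal cone, which is not convex, whereas a stochastic method averages the normals it meets at different steps. We ask whether the relaxation, introduced for the sake of the objective, affects the convergence of the method itself, and how much relaxation is needed.

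Let $\epsilon_k\downarrow\epsilon\ge0$ be a nonincreasing sequence, possibly constant. Consider the method

$$x^0\in K_{\epsilon_0},\qquad z^k=x^k-\rho_k\xi^k,\qquad x^{k+1}\in\Pi_{K_{\epsilon_{k+1}}}(z^k), \tag{2}$$

where $\Pi_C(z)$ is the set of points of $C$ nearest to $z$. The radii and steps are deterministic, and

$$\rho_k>0,\qquad \sum_k\rho_k=\infty,\qquad\sum_k\rho_k^2<\infty. \tag{3}$$

For some filtration $\{\mathcal F_k\}$, the vectors $x^k$ and $\xi^{k-1}$ are $\mathcal F_k$-measurable and

$$\mathbf E\{\xi^k|\mathcal F_k\}=\nabla f(x^k),\qquad \mathbf E\{\|\xi^k\|^2|\mathcal F_k\}\le\sigma^2. \tag{4}$$

Each iteration costs one sample and one projection on $K$. The answer is given by the condition

$$\sum_k\frac{\rho_k^2}{\rho_k+\epsilon_k}<\infty. \tag{5}$$

Under (3)–(5), almost surely all cluster points are stationary for $f$ on $K_\epsilon$ (Theorem 4.1). A constant positive radius gives the statement of [8], and $\epsilon_k\downarrow0$ gives stationary points of (1). If the steps are nonincreasing and (5) fails, there is a counterexample in the plane (Theorem 5.1). In particular, projection on $K$ itself carries no such guarantee. For semialgebraic problems (5) can be replaced by $\rho_k/\epsilon_k\to0$, but no bound $\epsilon_k=O(\rho_k)$ suffices (Proposition 5.1).

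The closest earlier results are of three kinds.

- Ermoliev and Norkin [9] and Davis, Drusvyatskiy, Kakade and Lee [5] treat nonconvex sets with one sample per step, and they allow nonsmooth objectives. They obtain stationarity for a convexified normal cone, under regularity or definability of the set and a Sard-type property; see also [4, Section 4.2]. The convexified cone can be the whole space, as in Proposition 5.1.
- Davis, Drusvyatskiy and Shi [6] obtain convergence rates on proximally smooth sets. The sets $K_\epsilon$ need not belong to this class, as two overlapping balls show.
- General closed sets are covered when the gradient error is small, by the growing or accuracy-dependent batches of Xu, Jin and Yang [17]. With exact gradients one even obtains Bouligand stationarity (Olikier and Waldspurger [15]).

We know of no earlier theorem that gives limiting stationarity on arbitrary compact sets while using a single raw gradient estimate at each step. Like the unconstrained theorem of Bertsekas and Tsitsiklis [1], our result under (5) needs no Sard-type assumption.

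Section 2 collects facts on relaxed sets. Section 3 constructs a Lyapunov function, which is the main tool. Sufficient and necessary conditions for convergence are proved in Sections 4 and 5. Section 6 returns to discontinuous objectives.

## 2 Some properties of relaxed sets

Put $d(x)=\operatorname{dist}(x,K)$, so that $K_\epsilon=\{x\,|\,d(x)\le\epsilon\}$ and $K_0=K$. We write $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$.

For a closed set $C$, let $N_C(x)$ be the limiting normal cone, as in [8] and [16, Chapter 6]. We use three standard facts: the mapping $N_C$ has a closed graph; $N_C(x)=\{0\}$ at interior points; and $z-x\in N_C(x)$ whenever $x\in\Pi_C(z)$.

**Definition 2.1** *The stationary set of $f$ on $K_\epsilon$, $\epsilon\ge0$, is*
$$X_\epsilon=\{x\in K_\epsilon\,|\,-\nabla f(x)\in N_{K_\epsilon}(x)\}.$$

**Lemma 2.1** *Let $d(z)>\epsilon\ge0$. Then $\Pi_{K_\epsilon}(z)$ consists of the points $x=y+\epsilon\nu$, where $y\in\Pi_K(z)$ and $\nu=(z-y)/\|z-y\|$. For these points $d(x)=\epsilon$, $\|z-x\|=d(z)-\epsilon$, and*
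$$\nu\in N_{K_{\epsilon'}}(y+\epsilon'\nu)\quad\text{for all }0\le\epsilon'\le\epsilon.$$

**Proof.** Since $d$ is 1-Lipschitz, $\operatorname{dist}(z,K_\epsilon)\ge d(z)-\epsilon$, and the indicated points attain this bound. Conversely, if $x\in\Pi_{K_\epsilon}(z)$ and $y\in\Pi_K(x)$, then
$$d(z)\le\|z-y\|\le\|z-x\|+d(x)\le d(z).$$
Equality throughout gives the stated form of $x$ and $d(x)=\epsilon$. Finally, $y+\epsilon'\nu\in\Pi_{K_{\epsilon'}}(z)$, which gives the inclusion. □

For $\epsilon>0$ define

$$\varphi_\epsilon(t)=\begin{cases}(\epsilon^2-t^2)/(2\epsilon),&0\le t\le\epsilon,\\ \epsilon-t,&t\ge\epsilon,\end{cases}\qquad \mu_\epsilon(t)=\min\Big\{\frac{t^2}{2\epsilon},\,2t\Big\}.$$

The function $\varphi_\epsilon$ is decreasing; it equals $\epsilon/2$ minus Huber's function. The gradient of $v\mapsto\varphi_\epsilon(\|v\|)$ is $-\Pi_{\mathbf B}(v/\epsilon)$, which has norm at most 1 and is $(1/\epsilon)$-Lipschitz. Hence

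$$\varphi_\epsilon(\|v+h\|)\ge\varphi_\epsilon(\|v\|)-\langle v/\epsilon,h\rangle-\mu_\epsilon(\|h\|)\qquad\text{for }\|v\|\le\epsilon. \tag{6}$$

Since $\partial\varphi_\epsilon(t)/\partial\epsilon\le1$, we also have

$$\varphi_{\epsilon'}(t)\ge\varphi_\epsilon(t)-(\epsilon-\epsilon')\qquad\text{for }0<\epsilon'\le\epsilon. \tag{7}$$

Put $r_\epsilon(x)=\varphi_\epsilon(d(x))$. On $K_\epsilon$ we have $0\le r_\epsilon(x)\le\epsilon-d(x)$. By Lemma 2.1, for every $z$ and every $x\in\Pi_{K_\epsilon}(z)$,

$$r_\epsilon(x)=r_\epsilon(z)^+,\qquad\|z-x\|=r_\epsilon(z)^-. \tag{8}$$

## 3 A Lyapunov function for the projection step

The iterates stay in the compact set $K_{\epsilon_0}$. After multiplying $f$ by a smooth cutoff, we may assume that $\|\nabla f\|\le G$ and that $\nabla f$ is $L$-Lipschitz on $R^n$, with $L>0$.

**Definition 3.1** *For $\epsilon>0$ and $x\in K_\epsilon$ let*
$$V_\epsilon(x)=\min\{f(x+w)+L\|w\|^2\;|\;\|w\|\le r_\epsilon(x)\}. \tag{9}$$

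The use of a Moreau envelope as a Lyapunov function goes back to Davis and Drusvyatskiy [3], and is extended to nonconvex sets in [6]. Their envelope minimizes over the feasible set. In (9) we minimize over an inscribed ball, so the inner problem is strongly convex whatever $K$ is. For small $r_\epsilon$ the function is close to $f-\|\nabla f\|r_\epsilon$, which resembles Fletcher's penalty function [11] with multiplier $\|\nabla f\|$.

Fix $x\in K_\epsilon$ and $y\in\Pi_K(x)$, and put

$$g=\nabla f(x),\qquad u=\frac{x-y}{\epsilon},\qquad r=r_\epsilon(x),\qquad R=\big\|\,g+\|g\|u\,\big\|.$$

Thus $\|u\|\le1$, $u\in N_K(y)$ and $r=\epsilon(1-\|u\|^2)/2$. The number $R$ measures stationarity, since $R\ge\operatorname{dist}(-g,N_K(y))$.

Let $w$ be the minimizer in (9). Put $s=\|w\|$, $q=\nabla f(x+w)$ and $a=\|q\|$. Write $q=ae$ with a unit vector $e$. If $r>0$, optimality gives $q+(2L+\gamma)w=0$ for some $\gamma\ge0$. If $r=0$, then $w=0$. In both cases

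$$w=-se,\qquad \lambda:=a-2Ls\in[0,G]. \tag{10}$$

Finally, put $p=q+\lambda u$. Then $\|p\|\le2G$.

**Lemma 3.1** *We have*
$$\langle p,g\rangle\ge R^2/20,\qquad 0\le f(x)-V_\epsilon(x)\le\|g\|r\le\epsilon R. \tag{11}$$

**Proof.** Let $b=a-\lambda=2Ls$. Then $\|g-q\|\le b/2$ and $\|p-q\|\le\lambda$. Therefore
$$2\langle p,q\rangle=\|p\|^2+a^2-\|p-q\|^2\ge\|p\|^2+a^2-\lambda^2\ge\|p\|^2+b^2,$$
and
$$\langle p,g\rangle\ge\tfrac12(\|p\|^2+b^2)-\tfrac12\|p\|b\ge\tfrac14(\|p\|^2+b^2).$$
On the other hand,
$$R\le\|q+au\|+2\|g-q\|\le\|p\|+2b\le\sqrt{5(\|p\|^2+b^2)}.$$
This proves the first inequality.

The point $w=0$ is feasible in (9), and $f(x+w)+L\|w\|^2\ge f(x)-\|g\|\|w\|$. Hence $0\le f(x)-V_\epsilon(x)\le\|g\|r$. Finally, $r\le\epsilon(1-\|u\|)$ and $\|g\|(1-\|u\|)\le R$. □

The next lemma is the key step. It bounds the effect of a step followed by a projection, with constants that do not depend on the geometry of $K$. The vector $p$ does not depend on the step.

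**Lemma 3.2** *Let $0<\epsilon'\le\epsilon$, $\eta=\epsilon-\epsilon'$, $z=x+h$ and $x'\in\Pi_{K_{\epsilon'}}(z)$. Write $z-x'=\pi\nu$ with $\pi\ge0$, $\|\nu\|=1$. Then*
$$V_{\epsilon'}(x')\le V_\epsilon(x)+\langle p,h\rangle-\pi\big(\|q\|+\langle q,\nu\rangle\big)+G\big(\mu_\epsilon(\|h\|)+\eta\big)+3L(\|h\|+\eta)^2. \tag{12}$$

**Proof.** Put $\delta=\varphi_\epsilon(\|z-y\|)-r-\eta$. Since $r=\varphi_\epsilon(\|x-y\|)$, the Lipschitz property of $\varphi_\epsilon$ and (6) give
$$|\delta|\le\|h\|+\eta,\qquad-\delta\le\langle u,h\rangle+\mu_\epsilon(\|h\|)+\eta. \tag{13}$$
By $d(z)\le\|z-y\|$ and (7),
$$r_{\epsilon'}(z)\ge r+\delta\ge s+\delta.$$
Let $\tau=(s+\delta)^+$. From (8) we obtain
$$\tau\le r_{\epsilon'}(x'),\qquad\pi\le(s+\delta)^-=\tau-s-\delta.$$
Thus $-\tau e$ is feasible in the definition of $V_{\epsilon'}(x')$. Consider the vector
$$v=(x'-\tau e)-(x+w)=h-\pi\nu-(\tau-s)e.$$
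Since $\tau-s\ge\pi+\delta$,
$$\langle q,v\rangle\le\langle q,h\rangle-\pi(a+\langle q,\nu\rangle)-a\delta.$$

Also $\|v\|\le\|h\|+|\delta|$. Indeed, if $s+\delta\ge0$, then $\pi=0$ and $\tau-s=\delta$. Otherwise $\tau=0$ and $\pi+s\le-\delta$.

Using $\tau^2\le(s+\delta)^2$ and (10), we get
$$\begin{aligned}V_{\epsilon'}(x')&\le f(x+w)+\langle q,v\rangle+\tfrac L2\|v\|^2+L(s+\delta)^2\\&\le V_\epsilon(x)+\langle q,h\rangle-\pi(a+\langle q,\nu\rangle)-\lambda\delta+L\delta^2+\tfrac L2(\|h\|+|\delta|)^2.\end{aligned}$$
Now (13) and $0\le\lambda\le G$ yield (12). □

## 4 Sufficient convergence conditions

**Theorem 4.1** *Let $K$ be compact, $\nabla f$ locally Lipschitz, $\epsilon_k\downarrow\epsilon\ge0$, and let (3), (4) hold. Assume one of the following:*

*(a) condition (5) holds;*

*(b) $\epsilon_k>0$, $\rho_k/\epsilon_k\to0$, and $f(X_\epsilon)$ has empty interior.*

*Then almost surely $f(x^k)$ converges and all cluster points of the sequence (2) belong to $X_\epsilon$.*

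If $K$ and $f$ are semialgebraic, then $f(X_\epsilon)$ is finite. This follows from the theorem of [2] that a lower semicontinuous semialgebraic function has finitely many Clarke critical values, applied to $f$ plus the indicator of $K_\epsilon$.

We first derive a recursion. In case (a) all $\epsilon_k$ are positive, because $\sum\rho_k=\infty$. Choose $y^k\in\Pi_K(x^k)$ by a Borel rule, and attach the index $k$ to the quantities of Section 3 at $(x^k,\epsilon_k)$. Put
$$V_k=V_{\epsilon_k}(x^k),\qquad\eta_k=\epsilon_k-\epsilon_{k+1},\qquad\mu_k=\mu_{\epsilon_k}(\rho_k\|\xi^k\|),\qquad t_k=\sum_{i<k}\rho_i,$$
and write $z^k-x^{k+1}=\pi_k\nu^k$. The sequence $V_k$ is bounded. Lemmas 3.1 and 3.2 give

$$V_{k+1}\le V_k-\tfrac1{20}\rho_kR_k^2-\pi_k\big(\|q^k\|+\langle q^k,\nu^k\rangle\big)+\beta_k, \tag{14}$$

where both subtracted terms are nonnegative and
$$\beta_k=-\rho_k\langle p^k,\xi^k-g^k\rangle+G(\mu_k+\eta_k)+3L(\rho_k\|\xi^k\|+\eta_k)^2.$$

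By (3), (4) and the martingale convergence theorem, the four series
$$\sum\rho_k(\xi^k-g^k),\quad\sum\rho_k\langle p^k,\xi^k-g^k\rangle,\quad\sum\rho_k^2\|\xi^k\|^2,\quad\sum\big(\mu_k-\mathbf E\{\mu_k|\mathcal F_k\}\big)$$
converge almost surely. For the last one we use $\mu_k\le2\rho_k\|\xi^k\|$. Fix a path on which they converge. Moreover, $\sum\eta_k<\infty$ and
$$0\le\mathbf E\{\mu_k|\mathcal F_k\}\le\min\{\sigma^2\rho_k^2/(2\epsilon_k),\,2\sigma\rho_k\}.$$
This bound is summable in case (a), so that $\sum\beta_k$ converges. In case (b) it is $o(\rho_k)$.

Let $l(k)=\max\{l\,|\,t_l-t_k\le1\}$. In both cases

$$\max_{k\le i\le l\le l(k)}\Big|\sum_{m=i}^{l-1}\beta_m\Big|\longrightarrow0\quad\text{as }k\to\infty. \tag{15}$$

The remaining argument is pathwise and follows the pattern of Nurminskii's convergence conditions [14].

**Lemma 4.1** *Let $k_j\to\infty$ and $x^{k_j}\to\bar x$.*

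*(i) If $\bar x\in X_\epsilon$, then $V_{k_j}\to f(\bar x)$.*

*(ii) If $\liminf_j(V_{l(k_j)}-V_{k_j})\ge0$, then $\bar x\in X_\epsilon$.*

**Proof.** Clearly $\bar x\in K_\epsilon$. Put $\bar g=\nabla f(\bar x)$.

(i) Either $\bar g=0$, or $d(\bar x)=\epsilon$. In the second case $r_{k_j}\le\epsilon_{k_j}-d(x^{k_j})\to0$. In both cases (11) gives the assertion.

(ii) By (14), (15) and the hypothesis,

$$\max_{k_j\le k\le l(k_j)}|V_k-V_{k_j}|\to0,\qquad\sum_{k_j\le k<l(k_j)}\Big[\rho_kR_k^2+\pi_k\big(\|q^k\|+\langle q^k,\nu^k\rangle\big)\Big]\to0. \tag{16}$$

Suppose that $\bar x\notin X_\epsilon$. Then $\bar g\ne0$. We claim that there are a ball $U=\bar x+\gamma\mathbf B$, $\gamma>0$, and a number $c>0$ such that

$$\|q^k\|+\langle q^k,\nu^k\rangle\ge c\quad\text{for all large }k\text{ with }x^k\in U,\ \pi_k>0. \tag{17}$$

Otherwise, along a subsequence, $x^k\to\bar x$, $\pi_k>0$ and the left side of (17) tends to zero. For these $k$ we have $d(z^k)>\epsilon_{k+1}$, so
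$$r_k\le\epsilon_k-d(x^k)\le\rho_k\|\xi^k\|+\eta_k\to0.$$
Hence $q^k\to\bar g$ and $\nu^k\to-\bar g/\|\bar g\|$. Also $\pi_k\le\rho_k\|\xi^k\|+\eta_k$, so $x^{k+1}\to\bar x$. By Lemma 2.1, $\nu^k$ is normal to $K_\epsilon$ at the point $x^{k+1}-(\epsilon_{k+1}-\epsilon)\nu^k$, which tends to $\bar x$. Thus $-\bar g\in N_{K_\epsilon}(\bar x)$, a contradiction. This proves (17).

Shrink $U$ so that $\|\nabla f-\bar g\|\le\|\bar g\|/4$ on $U$, and let $T=\min\{1/2,\gamma/(2G)\}$. Consider the indices $l\ge k_j$ with $t_l-t_{k_j}\le T$. As long as $x^{k_j},\dots,x^{l-1}$ lie in $U$, relations (16) and (17) show that the sum of the corresponding $\pi_i$ is $o(1)$. Therefore
$$x^l-x^{k_j}=-\sum_{i=k_j}^{l-1}\rho_ig^i+o(1),$$
uniformly in $l$ as $j\to\infty$. By induction, for large $j$ all these iterates lie in $U$. For two such indices $k<l$, the mean value theorem now gives
$$f(x^l)-f(x^k)\le-\tfrac14\|\bar g\|^2(t_l-t_k)+o(1).$$

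By (16) and $\rho_i\to0$, we can choose $k$ with $t_k-t_{k_j}\le T/3$ and $l$ with $2T/3\le t_l-t_{k_j}\le T$ so that $R_k,R_l\to0$. Then (11) yields
$$V_l-V_k\le-T\|\bar g\|^2/12+o(1),$$
contrary to (16). □

**Proof of Theorem 4.1.** It suffices to show that $V_k$ converges. Indeed, Lemma 4.1(ii) then applies to every convergent subsequence, and Lemma 4.1(i) gives $f(x^k)\to\lim V_k$.

In case (a), the sequence $V_k-\sum_{i<k}\beta_i$ is nonincreasing and bounded. Hence $V_k$ converges.

In case (b), suppose that $V_k$ does not converge. Choose
$$\liminf V_k<\alpha<\alpha'<\limsup V_k,\qquad\alpha\notin f(X_\epsilon).$$
There are indices $k_j<m_j$, $k_j\to\infty$, with $V_{k_j}<\alpha$, $V_{m_j}>\alpha'$, and $V_k\ge\alpha$ for $k_j<k\le m_j$. By (14) and (15), $V_{k_j}\to\alpha$ and $k_j<l(k_j)<m_j$ for large $j$. In particular, $V_{l(k_j)}\ge V_{k_j}$. By Lemma 4.1, a cluster point $\bar x$ of $\{x^{k_j}\}$ lies in $X_\epsilon$ and satisfies $f(\bar x)=\alpha$. This contradicts the choice of $\alpha$. □

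The following corollary is the statement made in [8, Section 5].

**Corollary 4.1** *Let $K$ be compact, $\nabla f$ locally Lipschitz, and let (3), (4) hold. If $\epsilon_k\equiv\epsilon>0$, then $\operatorname{dist}(x^k,X_\epsilon)\to0$ almost surely.*

The recursion also gives a finite-time bound that involves neither $n$ nor the shape of $K$.

**Proposition 4.1** *Let (4) hold, $\epsilon_k\equiv\epsilon>0$ and $\rho_k\equiv\rho$. Let $x^0$ be deterministic and $\Delta=f(x^0)-\min_{K_\epsilon}f$. Then*
$$\frac1N\sum_{k<N}\mathbf ER_k^2\le\frac{20\Delta}{\rho N}+20\Big(3L+\frac G{2\epsilon}\Big)\sigma^2\rho,$$
*and $\operatorname{dist}(-\nabla f(y^k),N_K(y^k))\le R_k+L\epsilon$.*

**Proof.** Take expectations in (14), sum, and use $\min_{K_\epsilon}f\le V_k\le f(x^k)$. The second inequality follows from $\|x^k-y^k\|\le\epsilon$. □

For fixed $\epsilon$ the best $\rho$ gives the usual order $N^{-1/2}$. To reach accuracy $\delta$ on $K$ itself, this bound requires $O(\delta^{-5})$ samples. It therefore does not improve on the $O(\delta^{-4})$ bound of [17] for large batches.

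## 5 Necessary convergence conditions

We first show that a relaxation of the order of the step is too small, even for a sparsity constraint. Li [12] found a related attraction to a point that is not limiting critical, for the stochastic subgradient method on a semialgebraic function.

**Proposition 5.1** *Let $K$ be the set of points of $[-1,1]^3$ with at most one nonzero coordinate, and let $f(x)=x_1+x_2+x_3$. Assume (3) and $\epsilon_k\le C\rho_k$. There are bounded i.i.d. estimates $\xi^k$ satisfying (4) such that, from any $x^0\in K^+=K\cap R^3_+$, the sequence (2) converges almost surely to $0\notin X_0$.*

**Proof.** The cone $N_K(0)$ is the union of the three coordinate planes. It does not contain $-\mathbf 1=-(1,1,1)$, so $0\notin X_0$.

Let $M=2C+3$ and
$$\xi^k=(M+1)\mathbf 1-3Me_{i_k},$$
where $e_1,e_2,e_3$ is the standard basis and the $i_k$ are independent and uniform on $\{1,2,3\}$. Then $\mathbf E\xi^k=\mathbf 1$. A projection on $K$ keeps a coordinate of largest modulus, truncates it to $[-1,1]$, and sets the others to zero.

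Suppose that $\operatorname{dist}(x^k,K^+)\le\epsilon_k$. Then all coordinates of $z^k$ are at least $-(M+1+C)\rho_k$, while coordinate $i_k$ is at least
$$(2M-1-C)\rho_k=(M+2+C)\rho_k.$$
Thus $\Pi_K(z^k)\subset K^+$, and $\operatorname{dist}(x^{k+1},K^+)\le\epsilon_{k+1}$. By induction this holds for all $k$.

Let $j_k$ be the number of an axis containing a point of $K^+$ nearest to $x^k$. The other coordinates of $x^k$ are at most $C\rho_k$. Put $m_k=\max_ix^k_i$. The projection does not increase the largest coordinate of $z^k$, so
$$m_{k+1}\le\max\{m_k-\rho_k\xi^k_{j_k},\,(C+2M)\rho_k\}.$$
Iterating from $k$ to $l$, we get
$$m_l\le\max\Big\{m_k-\sum_{i=k}^{l-1}\rho_i\xi^i_{j_i},\ \max_{k\le k'<l}\Big[(C+2M)\rho_{k'}-\sum_{i=k'+1}^{l-1}\rho_i\xi^i_{j_i}\Big]\Big\}.$$
The martingale series $\sum\rho_i(\xi^i_{j_i}-1)$ converges almost surely. Hence the first term tends to $-\infty$ as $l\to\infty$. The second is at most $o(1)$ as $k\to\infty$, uniformly in $l$. So $\limsup m_l\le0$. All coordinates of $x^l$ are at least $-C\rho_l$, and therefore $x^l\to0$. □

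For general compact sets, condition (5) cannot be weakened.

**Theorem 5.1** *Let $\rho_k$ and $\epsilon_k$ be nonincreasing, let (3) hold, and let (5) fail. Then $\epsilon_k\to0$. For every $\kappa\in(0,1)$ there are a compact set $K\subset R^2$, a starting point, and estimates $\xi^k$ satisfying (4) with $f(x)=x_2$, $\sigma^2=11$, such that with probability at least $1-\kappa$ the sequence (2) has a cluster point outside $X_0$.*

**Proof.** If $\inf\epsilon_k>0$, then (3) implies (5). Hence $\epsilon_k\to0$.

The set $K$ will contain a vertical segment and a sequence of finite ladders. Rare jumps will carry the iterate up each ladder, after which it descends the segment.

*Step 1. Blocks of time.* The numbers $\ell_k=\rho_k+\epsilon_k$ decrease to zero. Put
$$I_m=\{k\,|\,2^{-m-1}<\ell_k\le2^{-m}\},\qquad A_m=4^m\sum_{k\in I_m}\rho_k^2.$$
The $I_m$ are successive finite intervals of integers, possibly empty. Failure of (5) implies $\sum_{m\ge0}2^{-m}A_m=\infty$. Call $m\ge0$ *good* if $A_m\ge2^{m/2}$. The other indices contribute a finite amount, so the sum over good $m$ also diverges.

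*Step 2. The set.* Let $Q=\{v\,|\,|v_1|\le v_2\}$. Any two vectors of this convex cone have a nonnegative scalar product. For $c\in[0,1]$ let $\Gamma_c$ be the curve
$$\gamma_c(t)=(c\min\{t,1-t\},\,t),\qquad0\le t\le1,$$
joining $P_0=(0,0)$ to $P_1=(0,1)$. If $t<t'$, then $\gamma_c(t')-\gamma_c(t)$ lies in $Q$ and has length at most $\sqrt2(t'-t)$.

Let $c_j=1/2+2^{-j}$ for $j\ge1$. The function $x_1-c\min\{x_2,1-x_2\}$ is $\sqrt2$-Lipschitz and vanishes on $\Gamma_c$. Consequently

$$\operatorname{dist}(\gamma_{c_j}(t),\Gamma_c)\ge2^{-j-2}\min\{t,1-t\}\quad\text{for }c\in\{0,1/2\}\cup\{c_i\,|\,i\ne j\}. \tag{18}$$

We construct the ladders inductively, starting with $n_0=0$. For ladder $j$ put
$$C=2^{j+5},\qquad\Delta_m=C2^{-m},\qquad N_m=\lfloor A_m/(2C^2)\rfloor.$$
Choose $m_j$ so large that all $I_m$ with $m\ge m_j$ lie after time $n_{j-1}$, and

$$\sum_{m\ge m_j}4C^22^{-m/2}\le\kappa2^{-j}. \tag{19}$$

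For good $m\ge m_j$, in increasing order, write down $N_m$ copies of $\Delta_m$. This gives a sequence $D_1\ge D_2\ge\dots$, whose sum is infinite by Step 1. Let $i^*$ be the first index with $D_1+\dots+D_{i^*-1}+2D_{i^*}>1$. Put
$$h_0=0,\qquad h_i=D_1+\dots+D_i\quad(0<i<i^*),\qquad h_{i^*}=1.$$
Then $0<h_i-h_{i-1}\le2D_i$ for $0<i\le i^*$, and $\min\{h_i,1-h_i\}\ge D_i$ for $0<i<i^*$.

The *rungs* of the ladder are the points $Y_i=\gamma_{c_j}(h_i)$. For $i>0$, the rung $Y_i$ has *level* $m$ if $D_i=\Delta_m$. Choose $n_j$ so that the steps $\rho_k$ taken after the block corresponding to the last level, and before time $n_j$, sum to more than 1.

Let $K$ be the union of $\Gamma_0$, $\Gamma_{1/2}$ and all rungs of all ladders. The rungs accumulate only on $\Gamma_{1/2}$, so $K$ is compact. Also $K\subset P_0+Q$.

*Step 3. Resting on a rung.* Say that $x^k$ *rests on* $Y$ if $x^k\in Y-Q$ and $\|x^k-Y\|\le\epsilon_k$. Let $Y=P_0$, or let $Y=Y_i$, $0<i<i^*$, be a rung of level $m$ with $\ell_k\le2^{-m}$. We claim that

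$$z^k\in Y-Q,\quad\|z^k-Y\|\le2\ell_k\quad\Longrightarrow\quad x^{k+1}\text{ rests on }Y. \tag{20}$$

Let $y\in\Pi_K(z^k)$. If $Y=P_0$, then $y\in Y+Q$. In the other case
$$\|y-Y\|\le4\cdot2^{-m}<2^{-j-2}D_i.$$
By (18) and the spacing of the rungs, $y$ is then $Y$ or a higher rung of the same ladder. So again $y\in Y+Q$. Therefore
$$\|y-z^k\|^2\ge\|y-Y\|^2+\|Y-z^k\|^2,$$
which forces $y=Y$. Lemma 2.1 now gives (20).

*Step 4. The estimates.* Let $b=(0,1)=\nabla f$ and $x^0=P_0$. An *idle step* uses $\xi^k=b$. By (20), it leaves a resting iterate on the same rung.

Suppose that $k\in I_m$, that $x^k$ rests on $Y_{i-1}$, and that $Y_i$ has level $m$. Put
$$J=Y_i-x^k+\rho_kb,\qquad\alpha_k=\rho_k^2/\Delta_m^2\le64^{-2}.$$
Then $J\in Q$ and $\|J\|\le2\sqrt2\Delta_m+\ell_k\le3\Delta_m$. Let $\chi_k$ be independent Bernoulli variables with parameters $\alpha_k$. An *attempt* uses
$$\xi^k=\begin{cases}b-J/\rho_k,&\chi_k=1,\\[2pt] b+\dfrac{\alpha_k}{1-\alpha_k}\,J/\rho_k,&\chi_k=0.\end{cases}$$
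Its conditional mean is $b$, and its conditional variance is at most $9/(1-\alpha_k)\le10$. Thus (4) holds.

If $\chi_k=1$, then $x^{k+1}=z^k=Y_i$. If $\chi_k=0$, then $z^k\in Y_{i-1}-Q$ and
$$\|z^k-Y_{i-1}\|\le\ell_k+4\rho_k^2/\Delta_m\le2\ell_k.$$
By (20), the iterate still rests on $Y_{i-1}$.

During a block $I_m$ corresponding to a level of ladder $j$, make attempts until all rungs of that level have been reached. Use idle steps at all other times. If a block ends before its rungs have been reached, declare failure and use idle steps forever.

*Step 5. Conclusion.* Failure in $I_m$ requires $\sum_{k\in I_m}\chi_k<N_m$. This sum has mean $A_m/C^2\ge2N_m$ and variance at most its mean. By Chebyshev's inequality, the probability is at most
$$4C^2/A_m\le4C^22^{-m/2}.$$
By (19), the probability of any failure is at most $\kappa$.

If there is no failure, the iterate climbs ladder $j$ to $P_1$. Idle steps then take it down $\Gamma_0$, and by time $n_j$ it rests on $P_0$, ready for the next ladder. Since $\rho_k\to0$, the point $(0,1/2)$ is a cluster point. Near this point $K$ is a vertical segment, whose normal cone does not contain $-b$. □

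**Corollary 5.1** *Let $\rho_k$ and $\epsilon_k\downarrow\epsilon\ge0$ be nonincreasing and let (3) hold. The following are equivalent:*

*(i) condition (5) holds;*

*(ii) for every $n$, every compact $K\subset R^n$, every $f$ with locally Lipschitz gradient and all estimates satisfying (4), almost surely all cluster points of (2) belong to $X_\epsilon$.*

**Example 5.1** *Let $\rho_k=(k+1)^{-\alpha}$ and $\epsilon_k=(k+1)^{-\beta}$, with $1/2<\alpha\le1$, $\beta>0$. Stationarity of cluster points is guaranteed for all compact sets exactly when $\beta<2\alpha-1$. It is guaranteed for all semialgebraic problems exactly when $\beta<\alpha$.*

The estimates in Theorem 5.1 depend on the history and are not uniformly bounded. We do not know the exact condition for arbitrary compact sets when only bounded estimates are allowed.

## 6 On constrained discontinuous problems

Let $F(x)=\mathbf E\Phi(x,\omega)$, where $\Phi$ is jointly measurable and $|\Phi|\le M$, $M>0$. No continuity is assumed. The Gaussian averaged functions [8], [10] are
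$$F^\theta(x)=\mathbf EF(x+\theta\zeta),$$
where $\zeta$ is a standard normal vector in $R^n$.

Fix positive nonincreasing sequences $\theta_k\to0$ and $\epsilon_k\to0$. Let $X^*$ be the set of $x\in K$ for which there are $k_j\to\infty$ and $x_j\to x$ such that the vectors $v_j=\nabla F^{\theta_{k_j}}(x_j)$ satisfy
$$v_j\to0\qquad\text{or}\qquad-v_j/\|v_j\|\to\nu\in N_K(x).$$
This is the optimality condition $-\overline\partial_\psi F(x)\cap\overline N_K(x)\ne\emptyset$ of [8, Theorem 4.1], written without the cosmic space. As in that paper's proof, the zero element is included in $\overline N_K(x)$.

In [8] this set is approached by three successive limits: in $k$, in $\theta$, and in $\epsilon$. We use a single loop. Run (2) with the estimate of [8, Example 3.1],
$$\xi^k=\frac{\Phi(x^k+\theta_k\zeta^k,\omega^k)-\Phi(x^k-\theta_k\zeta^k,\omega^k)}{2\theta_k}\,\zeta^k,$$
where all $\zeta^k$ and $\omega^k$ are fresh independent samples.

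**Theorem 6.1** *Let $K$ be compact. In place of (3), assume that $\rho_k>0$, $\sum\rho_k=\infty$ and*
$$\frac{\rho_k}{\theta_k^3\min\{\theta_k,\epsilon_k\}}\to0,\qquad\frac{(\epsilon_k-\epsilon_{k+1})+(\theta_k-\theta_{k+1})}{\rho_k\theta_k}\to0. \tag{21}$$
*Then almost surely $\{x^k\}$ has a cluster point in $X^*$, and for every open set $U\supset X^*$*
$$\frac1{t_N}\sum_{k<N,\ x^k\notin U}\rho_k\longrightarrow0.$$

**Proof.** Differentiating the Gaussian density gives
$$\|\nabla F^\theta\|\le M/\theta=:G_\theta,\qquad\|\nabla^2F^\theta\|\le2M/\theta^2=:L_\theta,\qquad|\partial_\theta F^\theta|\le M\sqrt{2n}/\theta.$$
Also $\mathbf E\{\xi^k|\mathcal F_k\}=g^k:=\nabla F^{\theta_k}(x^k)$ and $\|\xi^k\|\le M\|\zeta^k\|/\theta_k$.

Let $V_{\epsilon,\theta}$ be the function (9) for $f=F^\theta$ and $L=L_\theta$. Then $|V_{\epsilon,\theta}|\le M$. By (10), its minimizer has the form $w=\theta v$ with $\|v\|\le1/4$. For $\theta'\le\theta$ the vector $\theta'v$ is feasible, and $L_{\theta'}\|\theta'v\|^2=L_\theta\|w\|^2$. Integrating the derivative of $t\mapsto F^t(x+tv)$, we obtain
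$$V_{\epsilon,\theta'}(x)\le V_{\epsilon,\theta}(x)+M(\sqrt{2n}+1)\log(\theta/\theta').$$

Put $V_k=V_{\epsilon_k,\theta_k}(x^k)$. Apply Lemmas 3.1 and 3.2 with $f=F^{\theta_k}$, and then the last inequality. By (21),
$$V_{k+1}\le V_k-\tfrac1{20}\rho_kR_k^2-\rho_k\langle p^k,\xi^k-g^k\rangle+c_k\rho_k(1+\|\zeta^k\|^2),$$
with deterministic $c_k\to0$.

The martingale differences $\rho_k\langle p^k,\xi^k-g^k\rangle$ and $c_k\rho_k(\|\zeta^k\|^2-n)$ have second moments $O(\rho_k)$. For the first of them this follows from $\rho_k/\theta_k^4\to0$. Since $\sum\rho_k/t_{k+1}^2<\infty$, martingale convergence and Kronecker's lemma show that their partial sums are $o(t_N)$ almost surely. Hence

$$\frac1{t_N}\sum_{k<N}\rho_kR_k^2\longrightarrow0\quad\text{almost surely}. \tag{22}$$

Suppose that $R_k\to0$ and $x^k\to\bar x$ along a subsequence. Then $y^k\to\bar x\in K$. Either $g^k\to0$ along a further subsequence, or $\|g^k\|$ stays away from zero and $u^k+g^k/\|g^k\|\to0$. Since $u^k\in N_K(y^k)$, in both cases $\bar x\in X^*$.

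By compactness, $R_k$ is therefore bounded away from zero for all large $k$ with $x^k\notin U$. Both assertions now follow from (22). □

Condition (21) holds, for instance, with $\rho_k=(k+1)^{-3/4}$, $\theta_k=(k+1)^{-1/6}$ and $\epsilon_k=(k+1)^{-1/12}$. For unconstrained problems, Miasojedow and Zakrzewski [13] proved the analogue of (22) with a compactly supported mollifier, and the averaging step above follows theirs. When $\epsilon_k\ge\theta_k$, the first condition in (21) is their condition $\rho_k/\theta_k^4\to0$. Unlike Theorem 4.1, Theorem 6.1 does not assert that every cluster point is stationary.
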